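# When censoring creates mixing: a sharp threshold for Gaussian-copula lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract** Limit theorems for Kaplan–Meier and conditional quantile estimators under dependence usually assume that the lifetimes and censoring times are α-mixing, although neither sequence is fully observed. We ask whether the censored observations can be mixing when these sequences are not. In our model the covariates, the conditional ranks of the lifetimes and the censoring times are driven by three independent stationary Gaussian sequences with bounded spectral densities. Let $\rho\in(0,1)$ be the probability of an uncensored observation, and let $\theta_1,\theta_2$ be the fractions of frequencies occupied by the lifetime and censoring spectra. Suppose that the spectral densities are infinitely differentiable and that of the covariates is positive. If $1-\theta_2<\rho<\theta_1$, the observations are β-mixing faster than any power, even when both hidden sequences are perfectly predictable. If $\rho$ exceeds the normalized measure of the closed lifetime spectrum, the remote past determines every conditional rank. For smooth low-pass spectra and a continuous censoring law, the double inequality is necessary and sufficient for α-mixing. Finally, with iid covariates and censoring times, any proportion of censoring in $(0,1)$ makes antipersistent fractional noise mixing, and we find the exact exponent.

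**Keywords** Censored data · α-mixing sequence · Absolute regularity · Conditional quantile · Gaussian copula · Landau rate

## 1 Introduction

A concentration recorded every hour by an instrument with a limited range is a censored time series. Such a series may vary so smoothly that its complete past would determine its future. The analyst, however, sees only part of the values, and it is the dependence of that part which matters for inference.

Let $X_i$ be covariates, $T_i$ lifetimes with conditional distribution function (df) $F(t|x)$, and $C_i$ censoring times with df $G$. One observes
$$V_i=(X_i,Y_i,\delta_i),\qquad Y_i=T_i\wedge C_i,\qquad \delta_i=I(T_i\le C_i).$$
We call $\{V_i\}$ the *record* and $\zeta_i=(X_i,T_i,C_i)$ the *latent sequence*. The conditional quantile function is $\xi_p(x)=\inf\{t:F(t|x)\ge p\}$.

The Kaplan–Meier estimator was studied under mixing conditions by Ying and Wei (1994) and Cai (1998). Liang and de Uña-Álvarez (2011) extended the kernel estimator of $\xi_p(x)$ of Ould-Saïd (2006) to an α-mixing latent sequence in which both the $T_i$ and the $C_i$ are serially dependent. For related estimators see El Ghouch and Van Keilegom (2009) and Guessoum and Ould Saïd (2010). All these estimators are functions of the record. Remark 2(c) of Liang and de Uña-Álvarez (2011) warns against confusing the dependence of the record with that of a latent component. This suggests a question about their own hypothesis. The record inherits mixing from the latent sequence, but can censoring *create* mixing, and how much censoring does it take?

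Without censoring, the mixing of stationary Gaussian sequences is well understood; see Helson and Sarason (1967), Ibragimov and Rozanov (1978) and Bradley (2005, Theorem 7.1). A gap in the spectrum, or a zero of fractional order, rules out α-mixing. Less is known for functions of non-mixing Gaussian sequences. Bai and Taqqu (2016) showed that they need not be α-mixing even when they are short-range dependent. The signs of weakly correlated Gaussian vectors are nearly independent in total variation (Beffara and Gayet 2017). But signs survive small perturbations, whereas a censored record contains infinitely many exact values.

Exact values are the subject of sampling theory. Landau (1967) identified the measure of the spectrum as the critical density for stable sampling and interpolation. The same quantity is the information dimension rate of a Gaussian sequence (Geiger and Koch 2019), and Abel and Smith (1991) used band limitation to restore clipped signals. For a single band, uniqueness above the critical density is classical (Levin 1964). Completeness of random exponentials was studied by Seip and Ulanovskii (1997), Lyons (2003) and Ghosh (2015). Random sets are typically not stable sampling sets (Bass and Gröchenig 2010), and to our knowledge none of this work gives mixing on the other side of the critical density.

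In this paper we show, for Gaussian-copula sequences with smooth spectra, that Landau's density is the threshold for mixing of a censored record. Censoring is informative here, since the values of the process decide which of them are seen. The spectrum may have any number of bands, and for low-pass spectra we also settle the critical case. For spectra with zeros of finite order we bound the mixing coefficients without smoothness. A by-product is a polynomial tail bound for band-limited interpolation on random sets of any density below Landau's (Lemma 6).

From now on the mixing coefficients refer to the record. With $\mathcal P=\sigma(V_i,i\le0)$ and $\mathcal F_m=\sigma(V_i,i\ge m)$,
$$\alpha(m)=\sup\{|P(AB)-P(A)P(B)|:A\in\mathcal P,\ B\in\mathcal F_m\}\le\tfrac14 .$$
The coefficient $\beta(m)\ge\alpha(m)$ is the total variation distance $d_{TV}$ between the joint law of $(V_i)_{i\le0}$ and $(V_i)_{i\ge m}$ and the product of their laws. It is the supremum of the same distances for finite blocks.

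Section 2 describes the model and states the results, which are proved in Sect. 3. The auxiliary lemmas are in the Appendix.

We write $K$ and $c$ for positive constants that may vary between occurrences, $\Phi$ for the standard normal df, and $\mu$ for the standard normal law on $\mathbb R^3$. For a subset $\Omega$ of the circle $\mathbb R/2\pi\mathbb Z$, $|\Omega|$ is its Lebesgue measure divided by $2\pi$. The closed $\varepsilon$-neighbourhood of a set $A$ is $A^\varepsilon$. Further, $\hat w(\lambda)=\sum_kw_ke^{-\mathrm ik\lambda}$, and $\|\cdot\|$ is the $\ell^2$ norm of a sequence or array.

## 2 Model and main results

Let $Z_i=(Z_i^0,Z_i^1,Z_i^2)$, $i\in\mathbb Z$, consist of three independent stationary Gaussian sequences with $N(0,1)$ marginals. Their covariances are $r_a(k)=(2\pi)^{-1}\int e^{\mathrm ik\lambda}f_a(\lambda)\,d\lambda$, where $f_a\le\bar f<\infty$. Let $L$ and $G$ be dfs, let $F(t|x)$ be jointly continuous, and put
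$$X_i=L^{-1}(\Phi(Z^0_i)),\qquad T_i=\xi_{\Phi(Z^1_i)}(X_i),\qquad C_i=G^{-1}(\Phi(Z^2_i)).\tag{1}$$
Then $\{C_i\}$ is independent of $\{(X_i,T_i)\}$, and $\Phi(Z^1_i)=F(T_i|X_i)$ is the conditional rank of $T_i$.

We assume (1) and $0<\rho=P(\delta_0=1)<1$ throughout. Put
$$\rho_1=\rho,\qquad\rho_2=1-\rho,\qquad\theta_a=|\{f_a>0\}|,\qquad\bar\theta_a=|\operatorname{supp}f_a|,$$
where $\operatorname{supp}$ denotes the closed support.

### 2.1 The threshold

We use the following assumptions.

- (A1) $f_0,f_1,f_2$ are infinitely differentiable on the circle, and $f_0>0$.
- (A2) For $a=1,2$ and $|\lambda|<\pi$, $f_a(\lambda)>0$ if and only if $|\lambda|<\pi\theta_a$.

*Remark 1* (A1) allows iid sequences and Gaussian ARMA sequences without unit roots, for which $\theta_a=1$. If $\theta_1<1$, the Szegő–Kolmogorov theorem shows that $Z^1$ is determined by its remote past. All α-mixing coefficients of the latent sequence then equal $1/4$.

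**Theorem 1** *Suppose that* (A1) *holds and $1-\theta_2<\rho<\theta_1$. Then $\beta(m)=O(m^{-\gamma})$ for every $\gamma>0$.*

**Theorem 2** *If $\rho>\bar\theta_1$, then for every $m$ the whole sequence $Z^1$ is almost surely a measurable function of $(V_i)_{i\le-m}$, and also of $(V_i)_{i\ge m}$. The same holds for $Z^2$ if $G$ is continuous and $\rho<1-\bar\theta_2$. In both cases $\alpha(m)=1/4$ for all $m$.*

**Theorem 3** *Suppose that* (A1) *and* (A2) *hold and $G$ is continuous. Then the conclusions of Theorem 2 also hold at $\rho=\theta_1$ and at $\rho=1-\theta_2$, respectively. Hence the record is α-mixing if and only if*
$$1-\theta_2<\rho<\theta_1 .$$

*Remark 2* (a) For iid censoring times, including a fixed detection limit, $\theta_2=1$. If (A1) holds and $\{f_1>0\}$ is a finite union of arcs, the transition occurs when the censored proportion passes $1-\theta_1$.

(b) Two perfectly predictable sequences can censor each other into a mixing one. Assume (A1) and (A2) with $\theta_1=\theta_2=2/3$. Let $F(t|x)=F(t)$ and $1-G=(1-F)^b$, so that $\rho=1/(1+b)$. The record is mixing exactly when $1/2<b<2$.

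(c) Under Theorem 1 the record has the mixing rate $O(m^{-\gamma})$, $\gamma>5$, that Liang and de Uña-Álvarez (2011) require of the latent sequence. The covariance, blocking and exponential inequalities they use therefore apply to every function of the observations. Under the first part of Theorem 2, with the model known, each $T_i$ is a function of $X_i$ and the remote past, whether or not it is censored. We do not claim that the usual estimators fail in that regime.

(d) Outside (A2), these theorems do not decide the range $\theta_a\le\rho_a\le\bar\theta_a$. It is a single point when the boundary of $\{f_a>0\}$ has measure zero.

### 2.2 Spectra with zeros of finite order

Here smoothness is replaced by a lower bound.

- (B1) $f_a(\lambda)\ge|P_a(e^{\mathrm i\lambda})|^2$ for $a=0,1,2$, where the $P_a$ are nonzero real polynomials with no roots off the unit circle, and $P_0$ is constant.

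**Theorem 4** *Suppose that* (B1) *holds. Then there is a constant $K$, depending on the model, such that for all $m>\max_a\deg P_a$,*
$$\beta(m)\le K\Big(\sum_{a=0}^2\sum_{k\ge m}k\,r_a(k)^2\Big)^{1/2}.$$

**Corollary 1** *Let $Z^0$ and $Z^2$ be iid, and let $f_1$ be proportional to $|1-e^{\mathrm i\lambda}|^{-2d}$, where $d<0$ is not an integer. Then the latent sequence is not α-mixing. For every $\rho\in(0,1)$ the record satisfies $\beta(m)=O(m^{2d})$ and $\alpha(m)=m^{2d+o(1)}$.*

*Remark 3* (a) In Corollary 1 an arbitrarily small censored proportion is enough. Mixing is lost only in the uncensored limit.

(b) Theorem 1 needs some regularity of the spectrum. If $Z^0$ and $Z^2$ are iid and $f_1=\theta^{-1}I(|\lambda|<\pi\theta)$ with $\theta<1$, the record is not α-mixing for any $\rho\in(0,1)$. This is shown at the end of Sect. 3.

## 3 Proof of main results

Write $V_i=V(Z_i)$ and $\delta_i=\delta(Z_i)$. Put $B_1=\{\delta=1\}$ and $B_2=\{\delta=0\}$, so that $\mu(B_a)=\rho_a$. Since $\delta_i=I\{\Phi(Z^1_i)\le F(C_i|X_i)\}$, we have the following facts.

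- (F1) $\delta(z)$ is nonincreasing in $z^1$ and nondecreasing in $z^2$. The boundary of $B_a$ is $\mu$-null, because $F(\cdot|\cdot)$ is continuous and quantile functions have countably many jumps.
- (F2) On $B_a$, $V(z)$ depends only on $(z^0,z^a)$. On $B_1$ it determines $z^1$. On $B_2$ it determines $z^2$ if $G$ is continuous.

For $B\subset\mathbb R^3$ let $S(B)=\{j:Z_j\in B\}$. For a closed subset $\Omega$ of the circle, let $H_\Omega$ be the space of complex $w\in\ell^2(\mathbb Z)$ with $\hat w=0$ off $\Omega$. For $J\subset\mathbb Z$ define
$$N_\Omega(i,J)=\inf\{\|w\|:w\in H_\Omega,\ w_i=1,\ w_j=0\text{ for }j\in J\setminus\{i\}\}\in[1,\infty].$$
By weak compactness, a finite infimum is attained, and $N_\Omega(i,J)$ is the increasing limit of $N_\Omega(i,J\cap[-n,n])$. In particular it is a Borel function of $J$.

Given $\varepsilon>0$, $\varphi$ denotes a real even sequence with $\varphi_0=1$ and with $\hat\varphi$ smooth and supported in $[-\varepsilon,\varepsilon]$.

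*Proof of Theorem 1* A very small perturbation of $Z$ makes its past and future independent. The perturbation can be seen in $Z$, because it does not respect the spectrum. We show that it cannot be seen in the record: it can be completed, at the hidden coordinates, to a small shift that does respect the spectrum.

Fix $\gamma>0$. Let $\Lambda$ be a finite subset of $\{i:|i|\ge m\}$, $m\ge1$, and write $V_\Lambda(z)=(V(z_i))_{i\in\Lambda}$. No constant below depends on $m$ or $\Lambda$.

*Step 1. Interpolating sequences.* Since $\rho_a<\theta_a$ for $a=1,2$, there are closed symmetric sets $\Omega_a$ and $\varepsilon>0$ with $|\Omega_a|>\rho_a$ and $f_a>0$ on $\Omega_a^{2\varepsilon}$. Let $\psi^a$ be a real even sequence whose Fourier transform is smooth and equals $1/f_a$ on $\Omega_a^{2\varepsilon}$. Both $\varphi$ and $\psi^a$ decay faster than any power.

A *pattern* is a partition $s=(s_1,s_2)$ of $\Lambda$. The pattern of $z$ is $s(z)$, where $s_a(z)=\{i\in\Lambda:z_i\in B_a\}$. Call $s$ *good* if
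$$N_{\Omega_a^\varepsilon}(i,s_a)\le|i|^\kappa\qquad\text{for all }i\in s_a,\ a=1,2.$$
Apply Lemma 6(i) to the closure of $B_a$ and use stationarity. For a large fixed $\kappa$ we get
$$P\{s(Z)\text{ is not good}\}\le K\sum_{|i|\ge m}|i|^{-c\kappa}\le Km^{-\gamma}.\tag{2}$$

For good $s$ and $i\in s_a$, take a minimizer in the definition of $N_{\Omega_a^\varepsilon}(i,s_a)$, multiply its $k$th term by $\varphi_{k-i}$, and take real parts. The resulting $w^{a,i}\in H_{\Omega_a^{2\varepsilon}}$ equals 1 at $i$ and vanishes on the rest of $s_a$. It satisfies $|w^{a,i}_k|\le|i|^\kappa|\varphi_{k-i}|$.

*Step 2. Small shifts.* We claim that for nonrandom $u_i\in\mathbb R^3$,
$$|u_i|\le|i|^{-\kappa-\gamma-3}\ \ (i\in\Lambda)\quad\Longrightarrow\quad d_{TV}\big(V_\Lambda(Z+u),V_\Lambda(Z)\big)\le Km^{-\gamma}.\tag{3}$$
The covariance matrix of $Z^0_\Lambda$ is at least $(\min f_0)I$. So removing $u^0$ changes the law of $Z_\Lambda+u$ by at most $K\|u^0\|\le Km^{-\gamma}$, and we may assume $u^0=0$.

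For good $s$ define $h=h(s)$ and $b=b(s)$ by $h^0=b^0=0$ and
$$h^a=\sum_{i\in s_a}u^a_iw^{a,i},\qquad b^a=\psi^a*h^a\qquad(a=1,2).$$
Then $h^a=u^a$ on $s_a$ and $r_a*b^a=h^a$. From $1+|k|\le2|i|(1+|k-i|)$ we obtain, uniformly in good $s$,
$$|h_k|+|b_k|\le\eta_k:=Km^{-\gamma}(1+|k|)^{-2},\qquad k\in\mathbb Z.$$
Enlarge $K$ so that also $|u_k|\le\eta_k$ on $\Lambda$. As $h_k=E[Z_k\langle b,Z\rangle]$, the Cameron–Martin formula gives, for Borel $A$,
$$P(Z\in A)=E\big[I(Z+h\in A)\exp\{-\langle b,Z\rangle-\tfrac12\langle b,h\rangle\}\big].\tag{4}$$
The exponential is at least $1-\Xi$, where $\Xi=\sum_k\eta_k(|Z_k|+\eta_k)$. This variable does not depend on $s$, and $E\Xi\le Km^{-\gamma}$.

Let $\mathcal M$ be the event that, for every $k\in\Lambda$, $\delta$ is constant on the square $Z_k+\{0\}\times[-\eta_k,\eta_k]^2$. With $e=(0,-1,1)$, (F1) gives
$$P(\mathcal M^c)\le\sum_kE[\delta(Z_k+\eta_ke)-\delta(Z_k-\eta_ke)]\le K\sum_k\eta_k\le Km^{-\gamma}.\tag{5}$$

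On $\mathcal M\cap\{s(Z)=s\}$ with $s$ good, both $Z+h(s)$ and $Z+u$ have pattern $s$. By (F2) they have the same record on $\Lambda$. Given a Borel set $D$, apply (4) with $h(s)$ to $A=\{z:V_\Lambda(z)\in D,\ s(z)=s\}$, and sum over the finitely many good $s$. By (2) and (5),
$$\begin{aligned}P\{V_\Lambda(Z)\in D\}&\ge\sum_{s\text{ good}}E\big[I\{V_\Lambda(Z+u)\in D,\ s(Z)=s,\ \mathcal M\}(1-\Xi)\big]\\&\ge P\{V_\Lambda(Z+u)\in D\}-Km^{-\gamma}.\end{aligned}$$
Since $D$ is arbitrary, (3) follows.

*Step 3. Decoupling.* Take $\Lambda=[-n,-m]\cup[m,n]$. Let $Z'$ have independent halves, each distributed as the corresponding half of $Z_\Lambda$. Let $R$ be the covariance matrix of $Z_\Lambda$ minus that of $Z'$, and let $\Delta$ be the diagonal matrix of the absolute row sums of $R$. Then $\Delta+R$ is nonnegative definite.

Take $U\sim N(0,\Delta)$ and $U'\sim N(0,\Delta+R)$ independent of $Z$ and $Z'$. Comparing covariances,
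$$Z_\Lambda+U\overset{d}{=}Z'+U'.\tag{6}$$
Moreover $E|U_i|^2=E|U'_i|^2\le\sum_a\sum_{k>|i|}|r_a(k)|$, which decays faster than any power by (A1). By Chebyshev's inequality, $U$ and $U'$ satisfy the hypothesis of (3) outside an event of probability $Km^{-\gamma}$.

Condition on $U$ and apply (3) to $\Lambda$. Then condition on $U'$ and apply (3) to each half. With (6), this gives $d_{TV}(V_\Lambda(Z),V_\Lambda(Z'))\le Km^{-\gamma}$ for all $n$. Hence $\beta(2m)\le Km^{-\gamma}$. □

*Proof of Theorem 2* Let $a$ be the index with $\rho_a>\bar\theta_a$, let $\Omega=\operatorname{supp}f_a$, and let $B$ be the interior of $B_a$. Choose $\varepsilon$ with $|\Omega^\varepsilon|<\mu(B)=\rho_a$. Let $\mathcal Z$ be the Borel set of realizations $z$ such that

(a) $z^a_k=O(|k|)$, and the distribution $\widehat{z^a}$ is supported in $\Omega$;

(b) $N_{\Omega^\varepsilon}(i,\{j<i:z_j\in B\})=\infty$ for all $i$.

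Property (a) holds almost surely, because $\sum v_kZ^a_k$ has variance zero when $\hat v$ is smooth and supported off $\Omega$, and countably many such $v$ suffice. Property (b) holds almost surely by Lemma 6(ii).

Suppose that $z,\tilde z\in\mathcal Z$ have the same record at all times $j\le-m$. By (F2), $y=z^a-\tilde z^a$ vanishes on $\{j\le-m:z_j\in B\}$. If $y_i\ne0$ for some $i$, put
$$w_k=y_k\,\varphi_{k-i}\prod_{-m<j<i}(k-j).$$
Then $w\in H_{\Omega^\varepsilon}$, $w_i\neq0$, and $w$ vanishes on $\{j<i:z_j\in B\}$. This contradicts (b), so $z^a=\tilde z^a$.

For Borel $A$, the images of $\mathcal Z\cap\{z^a\in A\}$ and $\mathcal Z\cap\{z^a\notin A\}$ under $z\mapsto(V(z_j))_{j\le-m}$ are therefore disjoint analytic sets. By Lusin's theorem a Borel set separates them. So $Z^a$ is almost surely a measurable function of $(V_j)_{j\le-m}$.

The law of $Z$ is invariant under time reversal, so the same holds for $(V_j)_{j\ge m}$. Up to null sets, the event $\{Z^a_0>0\}$ lies in both $\mathcal P$ and $\mathcal F_m$. Hence $\alpha(m)=1/4$. □

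We shall use two facts about a centred indicator function $g$ on $(\mathbb R^3,\mu)$, with normalized Hermite coefficients $g_\nu$, $\nu=(\nu_0,\nu_1,\nu_2)$. Mehler's formula gives
$$Eg(Z_0)g(Z_k)=\sum_{\nu\ne0}g_\nu^2\,r_0(k)^{\nu_0}r_1(k)^{\nu_1}r_2(k)^{\nu_2}.\tag{7}$$
Lemma 2 with $\kappa=\bar f$ and Hoeffding's lemma give, for finitely many real $v_j$,
$$E\exp\Big\{\sum_jv_jg(Z_j)\Big\}\le\exp\Big\{\frac{\bar f}8\sum_jv_j^2\Big\}.\tag{8}$$

*Proof of Theorem 3* By Theorems 1 and 2, only the case $\rho_a=\theta_a=:\theta<1$ remains. Put $g=I_{B_a}-\theta$ and
$$W_n=\sum_jv_jg(Z_j),\qquad v_j=j^{-1/2}(1-j/n)\ \text{ for }1\le j\le n,\qquad v_j=0\text{ otherwise}.$$

*Step 1.* We prove that $\sup_nW_n=\infty$ almost surely. The covariances (7) are bounded in modulus by $\max_b|r_b(k)|$. Their sum $\sigma^2$ over $k$ is positive. Indeed, each $\nu$ contributes $g_\nu^2$ times the value at 0 of a convolution of the $f_b$, and these functions are continuous, nonnegative and positive at 0.

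Since $\sum v_j^2=\ln n+O(1)$ and $\sum_j(v_{j+k}-v_j)^2\le Kk^2$, we get $EW_n^2=\sigma^2\ln n+O(1)$. By (8), $EW_n^4\le K(\ln n)^2$. Hölder's inequality now gives $EW_n^+=\frac12E|W_n|\ge c(\ln n)^{1/2}$. By the Paley–Zygmund inequality, $P\{W_n\ge c(\ln n)^{1/2}\}\ge c$ for large $n$.

Thus $\{\sup_nW_n=\infty\}$ has positive probability, and it is a tail event of $\{\delta_j\}$. That sequence is β-mixing under (A1) alone: with $\delta$ in place of $V$, (3) follows from (5) without interpolation, and Step 3 of that proof is unchanged. So the event has probability one.

*Step 2.* Fix a realization with $\sup_nW_n=\infty$. Let $y_k=O(|k|)$ have Fourier transform supported in $[-\pi\theta,\pi\theta]$ and vanish on $S(B_a)\cap[m,\infty)$. We prove that $y=0$.

By the Paley–Wiener–Schwartz theorem, $y$ extends to an entire function with $|y(z)|\le K(1+|z|)^Ke^{\pi\theta|\operatorname{Im}z|}$. If $y\not\equiv0$, apply Lemma 4 to $y(z^2)$ with $R=\sqrt n$. Every term on the left is nonnegative, and the zero at $\sqrt j$ contributes $v_j$. The integral along the imaginary axis is bounded above. Since $\int_{-\pi/2}^{\pi/2}|\sin2\phi|\cos\phi\,d\phi=4/3$, we obtain
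$$\sum_{j\in S(B_a)}v_j\le\tfrac43\theta\sqrt n+O(1)=\theta\sum_jv_j+O(1).$$
This says that $W_n$ is bounded above, a contradiction.

Apply this to $y=z^a-\tilde z^a$, and conclude by Lusin's theorem and time reversal as in the proof of Theorem 2. □

*Proof of Theorem 4* Let $\Lambda=[-n,0]\cup[m,n]$. We replace $Z^0_\Lambda$, $Z^1_\Lambda$, $Z^2_\Lambda$, one at a time, by versions with independent halves. Fix $a$. Let $\Sigma$ be the covariance matrix of $Z_\Lambda^a$, and let $R$ be the part of $\Sigma$ that links the two halves. Since $\|R\|^2\le2\sum_{k\ge m}kr_a(k)^2$, it suffices to show that replacing $Z^a_\Lambda$ changes the law of the record by at most $K\|R\|$.

*Step 1. Interpolation of covariances.* Condition on the other two sequences. Let $\Psi(x)$, $x\in\mathbb R^\Lambda$, be the indicator that the record lies in a given Borel set when $Z^a_\Lambda=x$.

For $a=1,2$, (F1) and (F2) provide thresholds $\tau_j\in[-\infty,\infty]$ such that $\Psi$ does not depend on $x_j$ in the range $x_j>\tau_j$. Each $\tau_j$ is a function of the other two coordinates at time $j$, and $P(\tau_j<\infty)>0$ because $\rho_a<1$. The Gaussian laws involved have densities, so we may mollify. We thus assume that $0\le\Psi\le1$ is smooth with bounded derivatives and, for $a=1,2$, that $\partial_j\Psi=0$ when $x_j>\tau_j+1$.

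Let $x\sim N(0,\Sigma_t)$, where $\Sigma_t=\Sigma-(1-t)R$ and $0\le t\le1$. Let $H$ be the Hessian of $\Psi$ at $x$. The usual Gaussian interpolation formula reads
$$\frac d{dt}E\Psi(x)=\frac12E\operatorname{tr}(RH).\tag{9}$$
Write $P_a(z)=\sum_{l=0}^\ell p_lz^l$ and $A_{jk}=p_{j-k}$ for $j\in\Lambda$. Since $m>\ell$, the matrix $AA^\top$ does not link the halves, so (B1) gives $\Sigma_t\ge AA^\top$. Hence $x=A\epsilon+x'$, with $\epsilon$ standard normal and independent of $x'$. The Hessian of $\Psi$ with respect to $\epsilon$ is $A^\top HA$.

*Step 2. A local inverse.* We construct $M$ with $H=MA^\top H$. If $\ell=0$, as for $a=0$, take $M=I/p_0$.

Otherwise expand $1/P_a(z)=\sum_{s\ge0}q_sz^s$, where $|q_s|\le K(1+s)^\ell$. Let $\chi$ be smooth and nondecreasing, equal to 0 on $[-\infty,1]$ and to 1 on $[2,\infty]$. Put $\chi_j=\chi(x_j-\tau_j)$ for $j\in\Lambda$ and $\chi_j=1$ for $j\notin\Lambda$. For $i\in\Lambda$ and $k\ge i$ let
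$$\pi_{ik}=\prod_{j=i}^k(1-\chi_j\cdots\chi_{j+\ell-1}),\qquad M_{ik}=q_{k-i}\pi_{ik}.$$
Set $\pi_{i,i-1}=1$ and $M_{ik}=0$ for $k<i$. Note that $M_{ik}=0$ unless $i$ and $k$ lie in the same half.

Let $y$ be a column of $H$, extended by zero, so that $\chi_jy_j=0$ for all $j$. If $j\ge i$ and $y_j=\dots=y_{j+\ell-1}=0$, the definition of the $q_s$ gives
$$y_i=\sum_{k=i}^{j-1}q_{k-i}(A^\top y)_k .$$
The weights $\pi_{i,j-1}-\pi_{ij}$, $j\ge i$, sum to 1 and are carried by such $j$. Averaging with them yields $y=MA^\top y$.

By symmetry $H=MA^\top HAM^\top$. So $\operatorname{tr}(RH)=\operatorname{tr}(\Gamma A^\top HA)$, where $\Gamma=M^\top RM$. Apply Lemma 3 in the variable $\epsilon$, and then average over $x'$ and the other two sequences. By (9), it remains to prove
$$\sum_{j=0}^2E\|\nabla_\epsilon^j\Gamma\|^2\le K\|R\|^2.\tag{10}$$

*Step 3. Proof of* (10). This is immediate if $\ell=0$. Otherwise
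$$\Gamma=\sum_{s,s'\ge0}q_sq_{s'}\Gamma^{ss'},\qquad\Gamma^{ss'}_{kl}=R_{k-s,l-s'}\,\pi_{k-s,k}\,\pi_{l-s',l}.$$
Let $i$ and $i+s$ lie in the same half. The product $\pi_{i,i+s}$ involves at most $s+2\ell$ coordinates of $\epsilon$, and each enters at most $2\ell$ factors. So every partial derivative of order at most 2 is bounded by $K$ times a sum of boundedly many products with at most two factors deleted.

Each such product retains at least $s/\ell-3$ factors that depend on disjoint blocks of $\ell$ consecutive times within the half. On one half, $x$ and the other two sequences have jointly the law of $Z$. A block $(Z_j,\dots,Z_{j+\ell-1})$ has a fixed nonsingular covariance matrix. Hence each of these factors, which lies in $[0,1]$, vanishes with a fixed positive probability, and Lemma 2 applies with a fixed $\kappa$. The fourth moment of the product is therefore at most $Ke^{-cs}$.

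By the Cauchy–Schwarz inequality,
$$\sum_{j=0}^2E\|\nabla_\epsilon^j\Gamma^{ss'}\|^2\le K(1+s+s')^2e^{-c(s+s')}\|R\|^2 .$$
Minkowski's inequality gives (10). □

*Proof of Corollary 1* The latent sequence determines $Z^1$ term by term. If $Z^1$ were α-mixing, then $f_1=|P|^2\exp(u+\tilde v)$, with $P$ a polynomial, $u,v$ continuous and $\tilde v$ the conjugate function of $v$ (Helson and Sarason 1967; Bradley 2005, Theorem 7.1). Every real power of $\exp(u+\tilde v)$ is integrable (Zygmund 1959, Chap. VII). But near 0, $f_1/|P|^2$ behaves like $|\lambda|^b$ with $b\ne0$, a contradiction.

Condition (B1) holds with $P_1=c(1-z)^\ell$, $\ell\ge-d$. Also $r_1(k)\sim c_dk^{2d-1}$ with $c_d\ne0$ (Hosking 1981). Theorem 4 gives $\beta(m)=O(m^{2d})$.

For the lower bound, let $g$ be the centred indicator of $B_1\cap\{z^1\le0\}$. By (F2) it is a function of the record. Given $(z^0,z^2)$, this set is a lower half-line in $z^1$, nonempty with positive probability. So $g_{(0,1,0)}\ne0$, and (7) gives
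$$Eg(Z_0)g(Z_k)=g_{(0,1,0)}^2r_1(k)+O(r_1(k)^2).\tag{11}$$
The sums $m^{-1/2}\sum g(Z_j)$ over $(-m,0]$ and over $[m,2m)$ therefore have covariance of modulus at least $cm^{2d}$ for large $m$. By (8) all their moments are bounded. The covariance inequality of Hall and Heyde (1980, Corollary A.2) gives $cm^{2d}\le K_p\,\alpha(m)^{1-2/p}$ for every $p>2$. □

For Remark 3(b), we have $r_1(k)=\sin(\pi\theta k)/(\pi\theta k)$. Insert the weights $e^{\mathrm i\pi\theta j}$ in the last two sums. By (11), the identity $2\mathrm ie^{\mathrm i\pi\theta k}\sin(\pi\theta k)=e^{2\mathrm i\pi\theta k}-1$ and summation by parts, their covariance has a nonzero limit. The same inequality keeps $\alpha(m)$ away from zero.

## Appendix

Lemmas 1–4 are known, and Lemmas 5 and 6 are proved below.

**Lemma 1** (Borell 1975) *Let $A$ be a Borel set of sequences with $P(Z\in A)\ge\Phi(b)$, $b\in\mathbb R$, and let $t\ge0$. With inner probability at least $\Phi(b+t)$, one can write $Z=z+h$ with $z\in A$ and $\|h\|^2\le\bar ft^2$.*

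This is the Gaussian isoperimetric inequality, since the Cameron–Martin unit ball lies in the $\ell^2$ ball of radius $\bar f^{1/2}$.

**Lemma 2** (Chen et al. 2015, Theorem 1) *Let $W_1,\dots,W_n$ be centred, jointly Gaussian vectors whose joint covariance matrix is at most $\kappa$ times its block diagonal part. Then $E\prod_jg_j(W_j)\le\prod_j\{Eg_j(W_j)^\kappa\}^{1/\kappa}$ for measurable $g_j\ge0$.*

**Lemma 3** (see Nualart 2006, Proposition 1.5.7) *Let $\epsilon$ be a standard normal vector. Let $\Psi$ be real-valued and $\Gamma$ matrix-valued, both smooth and bounded with bounded derivatives. Then, with $K$ independent of the dimension,*
$$|E\operatorname{tr}\{\Gamma(\epsilon)\nabla^2\Psi(\epsilon)\}|\le K\sup|\Psi|\Big(\sum_{j=0}^2E\|\nabla^j\Gamma(\epsilon)\|^2\Big)^{1/2}.$$

This follows from two integrations by parts and the continuity of the divergence operator.

**Lemma 4** (Carleman's formula; Levin 1964, Chap. V) *Let $g\not\equiv0$ be entire, with zeros $t_ne^{\mathrm i\phi_n}$ in the right half-plane. As $R\to\infty$,*
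$$\begin{aligned}\sum_{1<t_n<R}\Big(\frac1{t_n}-\frac{t_n}{R^2}\Big)\cos\phi_n={}&\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\ln|g(Re^{\mathrm i\phi})|\cos\phi\,d\phi\\&+\frac1{2\pi}\int_1^R\Big(\frac1{t^2}-\frac1{R^2}\Big)\ln|g(\mathrm it)g(-\mathrm it)|\,dt+O(1).\end{aligned}$$

In the last two lemmas, $\Omega$ is a closed subset of the circle and $\varepsilon>0$. Only boundedness of the $f_a$ is used.

**Lemma 5** (i) *If $J'$ has $n$ elements, then $N_{\Omega^\varepsilon}(0,J\cup J')\le e^{2\pi n/\varepsilon}N_\Omega(0,J)$.*

(ii) *Let $J\subset\mathbb Z$, and let $B,B'$ be Borel sets with $B^\eta\subset B'$ for some $\eta>0$. If $N_\Omega(0,J\cap S(B'))<\infty$ with positive probability, then*
$$P\{N_{\Omega^\varepsilon}(0,J\cap S(B))>x\}\le Kx^{-c},\qquad x\ge1.$$

**Lemma 6** (i) *If $B$ is closed and $\mu(B)<|\Omega|$, then $P\{N_{\Omega^\varepsilon}(0,S(B))>x\}\le Kx^{-c}$ for $x\ge1$.*

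(ii) *If $B$ is open and $\mu(B)>|\Omega|$, then almost surely $N_\Omega(i,S(B)\cap(-\infty,i))=\infty$ for all $i$.*

*Proof of Lemma 5* (i) We may assume $0\notin J'$ and $n\ge1$. For $j\in J'$ put
$$t_j=\min\Big(\frac\varepsilon n,\frac\pi{|j|}\Big),\qquad g_j(k)=\frac{e^{\mathrm it_jk}-e^{\mathrm it_jj}}{1-e^{\mathrm it_jj}}.$$
Then $g_j(0)=1$, $g_j(j)=0$ and $|g_j|\le\max(1,x/|j|)$, where $x=\pi n/\varepsilon$. The product of the $g_j$ has frequencies in $[0,\varepsilon]$. Its modulus is at most
$$\prod_{j\ne0}\max(1,x/|j|)=\big(x^{\lfloor x\rfloor}/\lfloor x\rfloor!\big)^2\le e^{2x}.$$
Multiply a minimizer for $N_\Omega(0,J)$ by this product.

(ii) Choose $M$ such that the set $A$ of realizations with $N_\Omega(0,J\cap S(B'))\le M$ has positive probability. By Lemma 1, outside an event of probability $Ke^{-t^2/4}$ we have $Z=z+h$ with $z\in A$ and $\|h\|^2\le\bar ft^2$.

If $Z_j\in B$ and $z_j\notin B'$, then $|h_j|>\eta$. This happens for at most $\bar ft^2/\eta^2$ indices. By (i),
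$$N_{\Omega^\varepsilon}(0,J\cap S(B))\le M\exp\{2\pi\bar ft^2/(\varepsilon\eta^2)\},$$
which gives the stated tail. □

*Proof of Lemma 6* (i) We count dimensions with the trace property of shift-equivariant random operators, a standard device (see Aldous and Lyons 2007).

Choose $\eta$ with $\mu(B^\eta)<|\Omega|$. Let $\Pi$ and $Q$ be the orthogonal projections onto $H_\Omega$ and $\ell^2(S(B^\eta))$. Let $U$ be the partial isometry in the polar decomposition of $\Pi Q$. It is measurable, being the strong limit of $\Pi Q(Q\Pi Q+sI)^{-1/2}$ as $s\downarrow0$. We have $U^*U\le Q$, and $\Pi-UU^*$ is the projection onto $\{w\in H_\Omega:Qw=0\}$.

By stationarity $E|U_{jk}|^2$ depends only on $j-k$. Hence
$$E(UU^*)_{00}=\sum_kE|U_{0k}|^2=\sum_kE|U_{k0}|^2=E(U^*U)_{00}\le\mu(B^\eta)<|\Omega|=\Pi_{00}.$$
So with positive probability the column of index 0 of $\Pi-UU^*$ is nonzero at 0. That column lies in $H_\Omega$ and vanishes on $S(B^\eta)$. Now apply Lemma 5(ii) with $J=\mathbb Z$.

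(ii) Choose $\varepsilon$ and a compact $B_0\subset B$ with $\mu(B_0)>|\Omega^\varepsilon|$. Suppose the claim fails. By stationarity and Lemma 5(ii), the variables
$$N_i=N_{\Omega^\varepsilon}(i,S(B_0)\cap(-\infty,i))$$
are almost surely finite. Choose $M\ge1$ with $\rho'=P(Z_0\in B_0,N_0\le M)>|\Omega^\varepsilon|$.

For each $n$ there is a realization in which $J=\{1\le i\le n:Z_i\in B_0,\ N_i\le M\}$ has at least $\rho'n$ elements. Let $w^i$, $i\in J$, be the corresponding minimizers. The matrix $(w^i_j)_{i,j\in J}$ is triangular with unit diagonal.

Let $\Pi$ now be the projection onto $H_{\Omega^\varepsilon}$, let $\Pi_J$ be its principal submatrix on $J$, and let $e_j$ be the unit vectors. Then $w^i_j=\langle w^i,\Pi e_j\rangle$. The Cauchy–Schwarz inequality for determinants and Hadamard's inequality give $1\le M^{2n}\det\Pi_J$. For $0<s<1$, eigenvalue interlacing gives
$$\det\Pi_J\le\det(\Pi_J+sI)\le s^{\rho'n}\det(I+s^{-1}\Pi_{[1,n]}).$$
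By Szegő's limit theorem (Grenander and Szegő 1958), the $n$th root of the last Toeplitz determinant tends to the geometric mean $(1+1/s)^{|\Omega^\varepsilon|}$ of its symbol. Thus
$$1\le M^2s^{\rho'}(1+1/s)^{|\Omega^\varepsilon|},$$
which is false for small $s$. □
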